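# Limited memory BFGS without gradient Lipschitz continuity: Hölder thresholds for strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several three-term conjugate gradient methods converge without a Lipschitz continuous gradient. We ask whether this remains true for their standard multi-term extension, the limited memory BFGS method with memory $m$, the usual scaling and the weak Wolfe–Powell line search. For continuously differentiable, strongly convex functions we prove the following: (i) for $m=1$ no further smoothness is needed; (ii) for $m\ge2$ the method converges if the gradient is locally $\nu$-Hölder with $\nu>(m-1)/(m+1)$ or with $\nu\ge1-1/(500\log m)$; (iii) for every $m\ge2$ and $\nu<1/3$ it can converge to a nonstationary point, so the threshold for $m=2$ is exactly $1/3$; (iv) for every $\nu<1$ it can do so once $m\ge\exp(200/(1-\nu)^2)$. The counterexamples use exact line searches in dimension $4m+2$. Thus no Hölder exponent below one, independent of the memory, can replace the Lipschitz condition in the Liu–Nocedal convergence theorem. When the gradient is Lipschitz, we also bound the condition numbers of the iteration matrices by a power whose exponent has the optimal order $\log m$.

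**Keywords** Conjugate gradient · Limited memory BFGS · Global convergence · Gradient Lipschitz continuity condition · Hölder continuity

**Mathematics Subject Classifications (2010)** 90C25 · 90C53 · 65K05

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable, and iterations $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The weak Wolfe–Powell (WWP) line search requires

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.2}$$

with $\delta\in(0,\frac12)$ and $\sigma\in(\delta,1)$.

Convergence proofs for conjugate gradient (CG) methods usually assume that $\nabla f$ is Lipschitz. Yuan, Yang and Zhang [18] removed this assumption for a damped form of the three-term Polak–Ribière–Polyak (PRP) method of [20]. They asked what happens for other improved CG methods. Related modifications appear in [9, 19]. These results leave the impression that the Lipschitz condition is only a convenience of the proofs.

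The most widely used improvement of the three-term methods is the limited memory BFGS (L-BFGS) method [12]. With memory one it is Shanno's three-term CG method [16], and with memory $m$ its direction has $2m+1$ terms. We recall how smoothness enters the theory of this method and its relatives.

Liu and Nocedal [11] proved that L-BFGS converges, for every $m$, on strongly convex $C^2$ functions. The upper bound on the Hessian is used to control the iteration matrices. The resulting estimates are exponential in $m$, as are the later ones in [7].

Powell [14] proved convergence of full BFGS on convex $C^2$ functions with bounded level sets. Guo and Lewis [8] extended this to some functions that are nonsmooth at the minimizer, and asked how far smoothness can be weakened.

Failures are known in other settings. Memoryless BFGS [1, 2] and full BFGS [17] can fail on nondifferentiable convex functions. BFGS-type methods can fail on smooth nonconvex functions [5, 6]. The DFP method can fail on uniformly convex functions with Hölder continuous Hessian [10]. None of these examples concerns L-BFGS on a differentiable strongly convex function.

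This leads to our question: *how much continuity of the gradient does unmodified L-BFGS need on strongly convex functions?* Let $\nu_m$ be the supremum of those $\nu\in(0,1]$ for which some WWP run with memory $m$ fails to converge to the minimizer of a strongly convex function with locally $\nu$-Hölder gradient. Any dimension is allowed, and $\nu_m=0$ if there is no such $\nu$. We obtain the following results.

- $\nu_1=0$ and $\nu_2=\frac13$. For all $m\ge2$, $\frac13\le\nu_m\le\frac{m-1}{m+1}$.
- The threshold tends to the Lipschitz exponent, and does so slowly:
$$\frac1{500\log m}\le1-\nu_m\le\frac{15}{\sqrt{\log m}}\qquad(m\ge2).\tag{1.3}$$
- If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $m\ge2$, every L-BFGS matrix has condition number at most $(m+2L/\mu)^{500\log m}$. The order $\log m$ of the exponent cannot be lowered.

Section 2 states the algorithm, and Section 3 proves the convergence results. Section 4 develops a way to construct counterexamples and applies it to $\nu<1/3$. Section 5 treats exponents close to one.

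## 2 Motivation and algorithm

Norms are Euclidean and logarithms are natural. Put

$$E_k=s_k^Ty_k,\quad \hat s_k=\frac{s_k}{\sqrt{E_k}},\quad \hat y_k=\frac{y_k}{\sqrt{E_k}},\quad V_k=I-\hat y_k\hat s_k^T,\quad \gamma_k=\frac{E_k}{\|y_k\|^2}.$$

The BFGS update with pair $k$ is $X\mapsto V_k^TXV_k+\hat s_k\hat s_k^T$. Let $I_k=\{i\ge0\mid k-m\le i<k\}$.

**Algorithm 1: L-BFGS with memory $m$ [11, 12]**

- Step 0: Choose $x_0$. Set $H_0=I$ and $k=0$.
- Step 1: Stop if $g_k=0$.
- Step 2: Set $d_k=-H_kg_k$, find $\alpha_k>0$ satisfying (1.2), and set $x_{k+1}=x_k+\alpha_kd_k$.
- Step 3: Obtain $H_{k+1}$ from $\gamma_kI$ by the updates with the pairs in $I_{k+1}$, oldest first.
- Step 4: Increase $k$ by one and go to Step 1.

For $m=1$, with $a=g_{k+1}^Ts_k/E_k$, this gives

$$\frac{d_{k+1}}{\gamma_k}=-g_{k+1}+\frac{g_{k+1}^Ty_k-2a\|y_k\|^2}{E_k}\,s_k+ay_k .$$

Under exact line searches this is the PRP direction, and also the direction of [20].

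We use the normalized direction

$$D_k=-g_k^Ts_k,\qquad w_k=\frac{s_k}{D_k}=-\frac{H_kg_k}{g_k^TH_kg_k},\qquad W_k=\|w_k\|.$$

It satisfies

$$g_k^Tw_k=-1,\qquad W_k\le\frac{\sqrt{\operatorname{cond}H_k}}{\|g_k\|}.\tag{2.1}$$

In [18], sufficient descent and a trust region property keep $W_k$ bounded when the gradients stay away from zero. We follow the same plan. The difficulty is a feedback: a large $W_k$ permits a very short step, a short step can meet very high curvature, and the stored curvature can make a later $W_k$ larger still.

## 3 The global convergence of Algorithm 1

**Assumption I.** $f$ is continuously differentiable and $\mu$-strongly convex, with $\mu>0$.

**Assumption II.** $\nabla f$ is Hölder continuous with exponent $\nu\in(0,1]$ on bounded sets.

Put $\lambda=\frac{1-\nu}{2\nu}$ and $\kappa=\frac{1-\nu}{1+\nu}$, so that $1+1/\nu=2+2\lambda$. Put $A_k=\|\hat s_k\|\|\hat y_k\|$; then $A_k\ge1$ and $\|V_k\|\le A_k$. In this section $\lesssim$ hides constants independent of $k$.

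**Lemma 1** *Let Assumption I hold and let Algorithm 1 generate an infinite sequence. Then $y_k\to0$, $W_k\to\infty$, and*

$$\|\hat s_k\|^2\le\frac1\mu,\qquad |g_{k+1}^Tw_k|\le1+\frac2\mu\|\hat y_k\|^2,\qquad A_k\lesssim\|y_k\|W_k.\tag{3.1}$$

*If Assumption II also holds, then*

$$\|\hat y_k\|\lesssim W_k^\lambda,\qquad A_k\lesssim W_k^\kappa,\qquad \|\hat y_k\|A_k\lesssim W_k^{2\kappa}\ \text{ when }\nu\ge\tfrac13.\tag{3.2}$$

*Proof* By (1.2), $\sum D_k<\infty$ and $E_k\ge(1-\sigma)D_k$. Let $B(z,x)=f(z)-f(x)-\nabla f(x)^T(z-x)$. Since $f$ decreases,

$$\tfrac\mu2\|s_k\|^2\le B(x_{k+1},x_k)\le D_k .$$

Thus $s_k\to0$, and $y_k\to0$ by uniform continuity on the level set. Also $\|y_k\|W_k\ge E_k/D_k\ge1-\sigma$, so $W_k\to\infty$.

The first bound in (3.1) is strong convexity, and the third follows from $E_k\gtrsim D_k$. For the second, use $g_{k+1}^Tw_k=E_k/D_k-1$ and $E_k\le\|s_k\|^2\|\hat y_k\|^2$.

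Let $L$ be a Hölder constant on the unit neighborhood of the level set. For $0\le r\le1$, bound $f(x_{k+1}-ry_k/\|y_k\|)$ below by the tangent plane at $x_k$ and above by the Hölder estimate at $x_{k+1}$. This gives

$$B(x_{k+1},x_k)\ge r\|y_k\|-Lr^{1+\nu}.\tag{3.3}$$

Take $r=(\|y_k\|/2L)^{1/\nu}$, which is at most one if $L$ is large. Then $\|y_k\|^{2+2\lambda}\lesssim D_k$. Hence $\|\hat y_k\|\lesssim\|y_k\|^{-\lambda}\lesssim W_k^\lambda$, and

$$A_k\lesssim D_k^{\frac\nu{1+\nu}}W_k,\qquad \|\hat y_k\|A_k\lesssim D_k^{\frac{2\nu}{1+\nu}-\frac12}W_k .$$

Finally, $\|s_k\|^2\lesssim D_k$ means $D_k\lesssim W_k^{-2}$, which yields (3.2). □

The next lemma is the main estimate. Estimating the $m$ factors $V_i$ separately gives a bound exponential in $m$. The steps, however, are generated by the matrices themselves, so a strongly amplified direction is removed by the following update. We measure this with a weighted integral of log-determinants, in the spirit of the potential of Byrd and Nocedal [4].

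**Lemma 2** *Consider Algorithm 1 with arbitrary positive steps for which $E_j>0$. Let $g_k\ne0$ and $K\ge m+1$, and suppose that*

$$\|\hat s_j\|^2\le K,\qquad\|\hat y_j\|^2\le K,\qquad|g_{j+1}^Tw_j|\le K\qquad(j<k).$$

*Then $\operatorname{cond}H_k\le K^{7+64\log(34m^2)}$. For $m\ge2$ this is at most $K^{500\log m}$.*

*Proof* **Step 1: comparison matrices.** For $i<j\le k$ let $\xi_{ij}=V_{j-1}^T\cdots V_{i+1}^T\hat s_i$, and put

$$S_j=\sum_{i\in I_j}\xi_{ij}\xi_{ij}^T,\qquad T_j=I+S_j .$$

For $j\ge1$ we have $H_j=\gamma_{j-1}PP^T+S_j$. Here $P$ is the ordered product of the $V_i^T$, $i\in I_j$, and $P=I-\sum_{i\in I_j}\xi_{ij}\hat y_i^T$. Since $K^{-1}\le\gamma_{j-1}\le K$,

$$H_j\preceq K(2I+2K^2S_j)+S_j\preceq K^5T_j .$$

An update increases the inverse matrix by at most $\hat y_i\hat y_i^T$. Therefore $H_j\succeq K^{-2}I$, and also $H_j\succeq S_j$.

Let $M_j$ be the matrix whose update with pair $j$ is $H_{j+1}$. The same estimates apply to $M_j$, except that the oldest term $\xi\xi^T$ of $S_j$ may be absent. That term is at most $K^2M_j$, by comparison with the part of $M_j$ coming from $\gamma_jI$. Thus

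$$K^{-5}T_j\preceq H_j\preceq K^5T_j\ \ (j\le k),\qquad K^{-5}T_j\preceq M_j\preceq K^5T_j\ \ (j<k).\tag{3.4}$$

Let $u_j=w_j/W_j$ and $v_j=\|\hat s_j\|\hat y_j$. Then $V_j=I-v_ju_j^T$, $u_j^Tv_j=1$ and $\|v_j\|\le K$. Define

$$\Lambda_j=\frac1{u_j^TT_j^{-1}u_j},\qquad\Theta_j=v_j^TT_jv_j .$$

By the Cauchy–Schwarz inequality, $1\le\Lambda_j\le\Theta_j$.

**Step 2: the effect of the search directions.** Fix $j<k$ and omit this index where possible. For $t>0$ let $Q=t(tI+S)^{-1}$ and $\bar t=\max\{t,1\}$. Then $Q\preceq I$ and $Q\preceq\bar t\,T^{-1}$. We claim that

$$u^TQu\le\min\Big\{1,\frac{\bar t}{\Lambda_j}\Big\},\qquad u^TQu\le K^{24}\,\frac{\bar t+\Lambda_{j+1}}{\Theta}.\tag{3.5}$$

The first inequality is immediate. It implies the second unless $\Theta>K^{24}\Lambda_j$, which we now assume.

Write $\|x\|_M^2=x^TMx$. Let $q=W_jV_jg_{j+1}$ and $r=W_jg_j$, so that $v=q-r$. We have $r^TH_jr=1/(u^TH_j^{-1}u)$. By (3.4),

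$$\|r\|_M^2\le K^{15}\Lambda_j,\qquad\|v\|_M^2\ge K^{-5}\Theta\ge K^{19}\Lambda_j .$$

Hence $\|r\|_M\le\frac14\|v\|_M$, so $\|q\|_M\le\frac54\|v\|_M$ and $v^TMq\ge\frac34\|v\|_M^2$.

With $a=g_{j+1}^Tw_j$, the update formula gives

$$\begin{aligned}
W_jH_{j+1}g_{j+1}&=Mq-\big(v^TMq-a\|\hat s_j\|^2\big)u,\\
W_j^2\,g_{j+1}^TH_{j+1}g_{j+1}&=\|q\|_M^2+a^2\|\hat s_j\|^2\le2\|v\|_M^2 .
\end{aligned}$$

The bracket in the first line is at least $\frac12\|v\|_M^2$. By (3.4) and the second line,

$$\|W_jH_{j+1}g_{j+1}\|^2\le2K^5\Lambda_{j+1}\|v\|_M^2,\qquad\|Mq\|_Q^2\le2K^5\,\bar t\,\|v\|_M^2 .$$

Solving the first line for $u$ yields $u^TQu\le16K^5(\bar t+\Lambda_{j+1})/\|v\|_M^2$. This proves (3.5).

**Step 3: a potential.** We have $VV^T=I-uu^T+(v-u)(v-u)^T$. The determinant formula for a rank-two change gives

$$\Delta(t):=\frac{\det(I+V^TSV/t)}{\det(I+S/t)}=(u^TQv)^2+(u^TQu)\,v^T(I-Q)v .$$

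Two applications of Cauchy–Schwarz, the second with $u^TQv=1-u^T(I-Q)v$, show that

$$\Delta(t)\le\|v\|^2\,u^TQu,\qquad\Delta(t)\le\big(1+\sqrt{\Theta/t}\,\big)^2 .$$

Insert each inequality of (3.5) into the first bound and average the logarithms. With $\log_+=\max\{\log,0\}$, we obtain for $t\le\Theta$

$$\log\Delta(t)\le15\log K-\frac12\Big(\log_+\frac\Theta{\bar t}+\log_+\frac{\Lambda_j}{\bar t}-\log_+\frac{\Lambda_{j+1}}{\bar t}\Big).$$

For $t>\Theta$ we use $\log\Delta(t)\le2\sqrt{\Theta/t}$.

Let $p=1/(64\log K)$, and for $X\succeq0$ define

$$\Phi(X)=p^2\int_0^\infty\log\det(I+X/t)\,t^{p-1}dt=\frac{\pi p}{\sin\pi p}\operatorname{tr}X^p .$$

This function is monotone and subadditive, and the factor before the trace lies in $[1,1.01]$. For $x\ge1$ we have $p^2\int_0^\infty\log_+(x/\bar t)\,t^{p-1}dt=x^p-1$. Integration therefore gives

$$\Phi(V^TSV)-\Phi(S)\le\big(15p\log K+8p^2-\tfrac12\big)\Theta^p+\tfrac12\big(1-\Lambda_j^p+\Lambda_{j+1}^p\big).$$

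The coefficient of $\Theta^p$ is less than $-\frac14$. Moreover $S_{j+1}\preceq V^TSV+\hat s_j\hat s_j^T$ and $\Phi(\hat s_j\hat s_j^T)\le\frac32$. Hence $\Psi_j=\Phi(S_j)-\frac12\Lambda_j^p$ satisfies

$$\Psi_{j+1}\le\Psi_j-\tfrac14\Theta_j^p+2.\tag{3.6}$$

**Step 4: finite memory.** Let $\Theta_j^*=\max_{l\in I_j}\Theta_l$. For $i\in I_j$,

$$\xi_{ij}=\hat s_i-\sum_{i<l<j}(v_l^T\xi_{il})u_l,\qquad|v_l^T\xi_{il}|\le\sqrt{\Theta_l}.$$

Thus $\|S_j\|\le K^4\Theta_j^*$. Since $S_j$ has rank at most $m$, it follows that $\Psi_j\le2m(\Theta_j^*)^p$.

Note that $\Psi_0<0$. Suppose that $j\le k$ is the first index with $\Psi_j>16m^2$. Then $(\Theta_j^*)^p>8m$, and summing (3.6) over $I_j$ gives $\Psi_j<\Psi_{\min I_j}$. This contradicts the choice of $j$. Consequently

$$\|T_k\|^p\le1+\Phi(S_k)\le1+16m^2+\tfrac12\|T_k\|^p,$$

so $\|T_k\|^p\le34m^2$. The lemma follows from $K^{-2}I\preceq H_k\preceq K^5T_k$. □

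**Theorem 1** *Let Assumption I hold. Algorithm 1 terminates at, or converges to, the minimizer of $f$ in each of the following cases:*

1. *$m=1$;*
2. *$m\ge2$ and Assumption II holds with $\nu>(m-1)/(m+1)$;*
3. *$m\ge2$ and Assumption II holds with $\nu\ge1-1/(500\log m)$.*

*Proof* Since $f$ is strongly convex and $f(x_k)$ decreases, it suffices to exclude an infinite run with $\inf\|g_k\|>0$. Consider such a run, and let $\overline W_k=\max_{j<k}W_j$.

As in Step 1 above, $\|H_k^{-1}\|\lesssim\max_{l\in I_k}\|\hat y_l\|^2$. Expanding $H_k$ and using $\sqrt{\gamma_{k-1}}A_{k-1}=\|\hat s_{k-1}\|$, we get from (2.1)

$$W_k\lesssim\max_{i,l\in I_k}\ \|\hat s_i\|\,\|\hat y_l\|\prod_{j\in I_k\setminus\{i\}}A_j.\tag{3.7}$$

*Case 1.* Here $W_k\lesssim A_{k-1}\lesssim\|y_{k-1}\|W_{k-1}$, and $y_{k-1}\to0$.

*Case 2.* If $l=i$, the term in (3.7) is $\prod_{j\in I_k}A_j$. Otherwise it is at most a constant times $\|\hat y_l\|A_l\prod_{j\ne i,l}A_j$. Since $\nu>\frac13$, (3.2) gives $W_k\lesssim\overline W_k^{\,m\kappa}$, and $m\kappa<1$.

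*Case 3.* By Lemma 1, Lemma 2 applies with $K\lesssim\overline W_k^{\,2\lambda}$. Then (2.1) gives $W_k\lesssim\overline W_k^{\,500\lambda\log m}$. The exponent is less than one.

In each case $W_k$ is bounded, contrary to Lemma 1. □

## 4 Nonconvergence for every memory $m\ge2$

As in [5, 15], we prescribe a run first and find the function afterwards.

A *formal run* starts from $x_0$ and $g_0\ne0$. After $w_k$ has been computed by Algorithm 1, we choose a nonzero $g_{k+1}\perp w_k$ and a number $\gamma_k>0$. We then set $E_k=\gamma_k\|y_k\|^2$ and $s_k=E_kw_k$. It follows that

$$y_k^Tw_k=1,\qquad s_k^Ty_k=D_k=E_k,\qquad V_k=I-y_kw_k^T,\qquad w_{k+1}^Ty_k=0 .$$

For $i<j$ put $X_{ij}=|s_i^Ty_j|+|s_j^Ty_i|$.

**Lemma 3** *Let $\nu\in(0,1]$. Suppose that a formal run has bounded iterates and that, for some $C$ and all $k<l$,*

$$\sum_{k\le i<j<l}X_{ij}\le\frac{\bar E}4,\qquad\|x_l-x_k\|^2+\|g_l-g_k\|^{1+1/\nu}\le C\bar E,\qquad\text{where }\bar E=\max_{k\le i<l}E_i.\tag{4.1}$$

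*Then it is the run of Algorithm 1 with exact line searches on a function satisfying Assumptions I and II. Its steps satisfy (1.2) for all admissible $\delta$ and $\sigma$.*

*Proof* Set $f_0=0$, $f_{k+1}=f_k-E_k/2$ and $B_{lk}=f_l-f_k-g_k^T(x_l-x_k)$. For $k<l$,

$$B_{lk}=\sum_{k\le i<l}\frac{E_i}2+\sum_{k\le i<j<l}s_j^Ty_i,\qquad B_{kl}=\sum_{k\le i<l}\frac{E_i}2+\sum_{k\le i<j<l}s_i^Ty_j .$$

Both are at least $\bar E/4$. Subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data, with $\mu=1/(4C)$. Since the iterates are bounded, the new data satisfy $\tilde B_{kl}\ge c\|\tilde g_k-\tilde g_l\|^{1+1/\nu}$ for all $k,l$ and some $c>0$.

We now use the extension formula of [3]. Let $a_k(x)=\tilde f_k+\tilde g_k^T(x-x_k)$ and $\psi_k=a_k+M\|\cdot-x_k\|^{1+\nu}$. For large $M$, Young's inequality gives $a_l\le\psi_k$ for all $k,l$. The convex envelope $\tilde f$ of $\inf_k\psi_k$ therefore lies between $a_k$ and $\psi_k$ for each $k$.

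The inequality

$$\psi(x+d)+\psi(x-d)-2\psi(x)\le2M\|d\|^{1+\nu}$$

holds for every $\psi_k$, and it is preserved by infima and convex envelopes. So $\tilde f$ is differentiable, with first-order remainder between $0$ and $2M\|d\|^{1+\nu}$. The argument for (3.3) then shows that $\nabla\tilde f$ is $\nu$-Hölder with constant $O(M)$.

Thus $f=\tilde f+\frac\mu2\|\cdot\|^2$ interpolates the data. Since $g_{k+1}^Ts_k=0$, each step is the unique minimizer on its line. Finally, $f_{k+1}=f_k+\frac12g_k^Ts_k$ gives (1.2). □

Our runs consist of cycles. Each cycle starts just after a pair has recorded very high curvature in a direction close to the gradient.

Fix $m\ge2$, $n\ge4m+2$ and constants $r,C_0\ge2$. Call iteration $k$ *$c$-ready* if there are $i_0\in\{k-1,k-2\}$, $t>0$ and a vector $\varphi$ such that, with $p=s_{i_0}/t$ and $\eta=\|\varphi\|c^r$,

$$\begin{gathered}
y_{i_0}=t\varphi,\qquad\gamma_{i_0}=c^{2r},\qquad g_j^Tw_{i_0}=0\quad(i_0<j\le k),\\
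\|g_k-\varphi\|\le C_0c,\qquad W_k\le C_0/c,\qquad\|p\|\le C_0\eta^2/c .
\end{gathered}\tag{4.2}$$

Then $\varphi^Tp=\eta^2$. For $i_0<j\le k$ we also have $H_j\varphi=p$, and hence $w_j^T\varphi=0$.

Let $F$ be the orthogonal complement of $g_k$, $w_k$ and all $s_i,y_i$ with $i\in I_k$. It has dimension at least $2m$. Put $\mathcal G=\operatorname{span}\{\varphi\}\oplus F$.

For $j\ge k$ and $\gamma\ge0$, obtain $\tilde H_j(\gamma)$ from $\gamma I$ by the updates $i_0,\dots,j-1$, and put

$$N_j(\gamma)=(I+w_jg_j^T)\,\tilde H_j(\gamma)\,(I+g_jw_j^T).$$

The following recursion adapts Powell's treatment of exact line searches [13] to a varying scaling parameter.

**Lemma 4** *We have $N_k(\gamma)\varphi=p$, and $N_k(\gamma)v=\gamma v$ for $v\in F$. Suppose that $j\ge k$, that $g_{k+1},\dots,g_{j+1}\in\mathcal G$, and that $i_0\in I_{j+1}$. Put*

$$z=\frac{N_j(\gamma_j)g_{j+1}}{g_{j+1}^TN_j(\gamma_j)g_{j+1}},\qquad R=I-g_{j+1}z^T .$$

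*Then*

$$w_{j+1}=w_j-z,\qquad N_{j+1}(\gamma)=R^TN_j(\gamma)R+E_jw_jw_j^T.\tag{4.3}$$

*Proof* The first assertions follow from the orthogonality relations above.

The matrices $V_i$ with $k<i\le j$ preserve $\mathcal G$. Those with $i_0<i\le k$ fix it pointwise, and $V_{i_0}$ maps it into $F$. All older pairs in memory are orthogonal to $F$. Hence $H_{j+1}g_{j+1}=\tilde H_{j+1}(\gamma_j)g_{j+1}$.

Write $g=g_{j+1}$. Since $V_j=(I+g_jw_j^T)(I-gw_j^T)$,

$$\tilde H_{j+1}(\gamma)=(I-w_jg^T)N_j(\gamma)(I-gw_j^T)+E_jw_jw_j^T .$$

Applying this to $g$ gives the formula for $w_{j+1}$. The formula for $N_{j+1}$ follows from $(I-gw_j^T)(I+gw_{j+1}^T)=R$. □

From now on $c\to0$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $c$ and of the preceding run. Put $Z_i=\|s_i\|+\|y_i\|$, so that $X_{ij}\le Z_iZ_j$.

**Lemma 5** *Fix $\beta>1$ and $\theta>0$, and write $c'=c^\beta$. Suppose that, for all small $c$, every formal run with a $c$-ready iteration $k$ and $\frac12\le\|\varphi\|\le2$ can be continued to a $c'$-ready iteration $k'\le k+m$ such that*

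- *(C1) $\|\hat s_i\|\lesssim1$ and $\|y_i\|^{2\lambda}\lesssim\gamma_i$ for $k\le i<k'$;*
- *(C2) $\gamma_k=1$, $\|y_k\|\asymp c$, and $Z_i\lesssim c^{1+\theta}$ for $k<i<k'$;*
- *(C3) $X_{ij}\lesssim c^\theta\max_{i\le l\le j}E_l$ for $k<i<j<k'$;*
- *(C4) $c'Z_i\lesssim c^\theta\max\{c'^2,\ \max_{i\le l<k'}E_l\}$ for $k<i<k'$.*

*Then Algorithm 1 with exact line searches converges to a nonstationary point of some function satisfying Assumptions I and II, and all its steps satisfy (1.2).*

*Proof* Take orthonormal vectors $e,e'$ and a small $c_0$. Set $g_0=c_0e$, $g_1=e'$ and $\gamma_0=c_0^{2r}$. Then $w_0=-e/c_0$ and $w_1=w_0-e'$, so iteration 1 is $c_0$-ready with $\varphi=y_0$.

Append cycles $q=0,1,\dots$ with $c_{q+1}=c_q^\beta$. By (C2), all $g_k$ with $k\ge1$ stay within $O(c_0)$ of $e'$. Thus the condition on $\|\varphi\|$ persists, $x_k$ converges, and $g_k$ has a nonzero limit. It remains to check (4.1).

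Call the first step of a cycle *leading*. The leading step of cycle $q$ has $E\asymp c_q^2$, and every step of that cycle has $Z\lesssim c_q$. We claim that, with $\theta'=\min\{\theta/\beta,1-1/\beta\}$,

$$X_{ij}\lesssim c_q^{\theta'}\max_{i\le l\le j}E_l\qquad(i<j,\ j\text{ in cycle }q).\tag{4.4}$$

Within one cycle this follows from (C2) and (C3). Let $i$ lie in cycle $q'<q$. If $i$ is leading, then $X_{ij}\lesssim(c_q/c_{q'})E_i$. Otherwise (C4) gives the factor $c_{q'}^\theta c_q/c_{q'+1}\le c_q^{\theta'}$, because $[i,j]$ contains the leading step of cycle $q'+1$.

For $i=0$ we have $\|s_0\|\lesssim c_0^3$ and $s_1^Ty_0=0$. For $j\ge2$ we have $|s_j^Ty_0|\le E_j+\|s_j\|\|y_0-g_j\|\lesssim c_0Z_j$. Comparison with $E_1\asymp c_0^2$ completes (4.4).

There are $O(q+1)$ pairs $i<j$ with $j$ in cycle $q$, and $\sum_q(q+1)c_q^{\theta'}\to0$ as $c_0\to0$. So the first part of (4.1) holds for small $c_0$, which we now fix.

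By (C1), $\|s_i\|\lesssim E_i^{1/2}$ and $\|y_i\|\lesssim E_i^{\nu/(1+\nu)}$; step 0 only changes the constants. An interval of indices contains the leading step of every cycle it meets, except possibly the first. Since $c_q$ decreases at least geometrically, $\sum_{k\le i<l}E_i^\tau\lesssim\bar E^\tau$ for each fixed $\tau>0$. This gives the second part of (4.1), and Lemma 3 applies. □

**Theorem 2** *Let $m\ge2$, $n\ge4m+2$ and $0<\nu<\frac13$. There are a function on $\mathbb R^n$ satisfying Assumptions I and II and a starting point from which Algorithm 1 with exact line searches converges to a nonstationary point. All steps satisfy (1.2).*

*Proof* Here $\lambda>1$. Choose $\beta\in(1,\lambda)$, then $r>2\beta$ with $\beta r\le\lambda(r-\beta)$, and let $C_0=2$. We construct a cycle of two steps. Take a unit vector $e\in F$.

First let $g_{k+1}=\varphi+\eta e$ and $\gamma_k=1$. By Lemma 4,

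$$w_{k+1}=w_k-\frac{p+\eta e}{2\eta^2}=-\frac e{2\eta}+O(1/c).$$

Next put

$$\varphi'=\varphi-c'e,\qquad t=\frac{2\eta}{c'-\eta},\qquad g_{k+2}=g_{k+1}+t\varphi',\qquad\gamma_{k+1}=c'^{2r}.$$

This is admissible because $t\varphi'^Tw_{k+1}=1$. We have $t\asymp c^{r-\beta}=o(c')$ and $tW_{k+1}=(1+o(1))/c'$.

Write $g=g_{k+2}$, and let $M$ be the matrix whose updates with pairs $k$ and $k+1$ give $H_{k+2}$. Since $g\perp w_k,w_{k+1}$,

$$w_{k+2}=-\zeta+t(\varphi'^T\zeta)w_{k+1},\qquad\zeta=\frac{V_k^TMg}{g^TMg},\qquad g^T\zeta=1 .$$

In this construction, and at the start of Lemma 5, only $i_0=k-1$ occurs. If $m=2$, then $Mg=\gamma_{k+1}g$. If $m\ge3$, then $Mg=(1+t)p+\gamma_{k+1}(\eta-tc')e$ and $g^TMg\ge\eta^2$. As $\|V_k\|\lesssim1$, both cases give $\|\zeta\|\lesssim1/c$.

Now $\|g-\varphi'\|=(1+o(1))c'$, so $\varphi'^T\zeta=1+o(1)$ and $W_{k+2}=(1+o(1))/c'$. With $\eta'=\|\varphi'\|c'^r$ we also have $\|s_{k+1}\|/t=\eta'^2tW_{k+1}$. Hence iteration $k+2$ is $c'$-ready.

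The leading step has $c/2\le1/W_k\le\|y_k\|\le3c$. The second step satisfies

$$Z_{k+1}\lesssim t\asymp c^{r-2\beta}c',\qquad\|\hat s_{k+1}\|\lesssim\eta'/c'\lesssim1,\qquad t^{2\lambda}\lesssim c^{2\beta r}=\gamma_{k+1}.$$

So (C1)–(C4) hold with $\theta=r-2\beta$, and Lemma 5 finishes the proof. □

## 5 Nonconvergence for exponents close to one

The cycle above turns curvature $\eta^{-2}$ into a direction with $W\asymp\eta^{-1}$. A step along that direction can record curvature of order at most $\eta^{-2\lambda}$, which is a gain only for $\lambda>1$. For small $\lambda$ we must first make $W$ much larger. We do so by switching $\gamma_k$ between two values and repeatedly merging two amplified directions into one.

Fix $\nu\in[\frac13,1)$, so that $0<\lambda\le1$, and integers

$$\ell\ge5+32/\lambda^2,\qquad m\ge9\cdot4^\ell .$$

Take $r=\beta=2$. Start from a $c$-ready iteration $k$ with $\frac12\le\|\varphi\|\le2$, and put

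$$\rho=c^{-\lambda/8},\qquad h=\rho^5c^2 .$$

Then $\eta\asymp c'=c^2=h\rho^{-5}$ and $h\le c\rho^{-3}$. For small $c$ we have $\|p\|\le\eta$ and $hW_k\le1/\rho$. Except in the estimates for step $k$ itself, $C_0$ enters only through these two inequalities. The other implied constants below are therefore independent of $C_0$.

Choose $2m$ orthonormal vectors in $F$. Call half of them $e_1,\dots,e_m$. Call the others *working vectors*, and let $U$ be their span. The cycle will have at most $m-2$ steps and all its new gradients will lie in $\mathcal G$, so Lemma 4 applies throughout.

Write $w$ and $N$ for the current direction and matrix family. We say that the run is at *stage $j$* if there is $\varphi_j\in\varphi+\operatorname{span}\{e_i\mid i<j\}$ such that, for $i\ge j$ and $\gamma\in[0,1]$,

$$\begin{gathered}
w\perp\varphi_j,\ e_i,\ U,\qquad N(\gamma)e_i=\gamma e_i,\qquad N(\gamma)\varphi_j\perp U,\\
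\omega(\gamma):=\varphi_j^TN(\gamma)\varphi_j\lesssim\eta^2,\qquad\|N(\gamma)\varphi_j\|+\|\varphi_j-\varphi\|\lesssim\eta,\qquad hw=-\sum_{l<j}e_l+O(1/\rho).
\end{gathered}\tag{5.1}$$

Iteration $k$ is at stage 1. At stage $j$, for a parameter $\bar\gamma\in[\rho^{-4},1]$, put

$$b=\varphi_j+he_j,\qquad G=b^TN(\bar\gamma)b\asymp\bar\gamma h^2,\qquad z=N(\bar\gamma)b/G .$$

We use two moves.

- A *plain move* is one step, with new gradient $b$ and parameter $\bar\gamma=1$.
- A *double move* uses a vector $v\in U$ with $v^TN(\bar\gamma)v=G$. It consists of two steps, with new gradients $b+v$ and $b-v$, both with parameter $\bar\gamma$. Its second step is called *inner*. We write $z_v=N(\bar\gamma)v/G$.

**Lemma 6** *Both moves are admissible and lead to stage $j+1$. A plain move leaves $N(\gamma)u$ unchanged for $u\in U$. In a double move the inner step has direction $w^\circ=w-\frac12(z+z_v)$ and $E^\circ=4\bar\gamma\|v\|^2$. For $u\in U$ the new family satisfies*

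$$N^+(\gamma)u=(I-z_vv^T)N(\gamma)(I-vz_v^T)u-\tfrac12E^\circ(z_v^Tu)\,w^\circ.\tag{5.2}$$

*Proof* By (5.1), $b^TN(\gamma)v=0$ for all $\gamma\in[0,1]$. So $b+v$ and $b-v$ are orthogonal to $w$ and mutually $N(\bar\gamma)$-orthogonal. Two applications of (4.3) give $w^\circ$, and then

$$w^+=w-z,\qquad N^+=R^TNR+Eww^T+E^\circ w^\circ w^{\circ T},\qquad R=I-bz^T-vz_v^T,$$

where $E$ belongs to the first step. For a plain move, omit the terms containing $v$ and $E^\circ$. Since $w,z\perp U$, the assertions about $U$ follow.

Set $\varphi_{j+1}=\varphi_j-\tau e_j$, where $\tau=\omega(\bar\gamma)/(\bar\gamma h)\lesssim\eta/\rho$. Each of the vectors $q=\varphi_{j+1}$ and $q=e_i$, $i>j$, is orthogonal to $w$, $z$ and $z_v$. For these vectors,

$$N^+(\gamma)q=N(\gamma)q-\big(b^TN(\gamma)q\big)z .$$

Moreover,

$$hz=e_j+O(1/\rho),\qquad\omega^+(\gamma)=\omega(\gamma)+\gamma\tau^2,\qquad b^TN(\gamma)\varphi_{j+1}=\omega(\gamma)-\gamma h\tau=O(h\eta).$$

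These relations give (5.1) for $j+1$. □

Define

$$\pi_0(\gamma)=\gamma,\qquad\pi_i(\gamma)=\rho^{i-3}\ \ (i\text{ odd}),\qquad\pi_i(\gamma)=\rho^i(\gamma+\rho^{-4})\ \ (i\ge2\text{ even}).$$

A working vector $u$ has *level 0* if $N(\gamma)u=\gamma u$ for all $\gamma$. It has *level $i\ge1$* if

$$u^TN(\gamma)u\asymp\pi_i(\gamma),\qquad\|N(\gamma)u\|\lesssim\pi_i(\gamma)\qquad(0\le\gamma\le\rho^{-2}).$$

Initially all working vectors have level 0 and are mutually $N(\gamma)$-orthogonal for every $\gamma$.

**Lemma 7** *One double move can raise a vector from level 0 to level 1. Given vectors $u,u'$ of levels $i+1$ and $i$, one double move can raise $u$ to level $i+2$, after which $u'$ is discarded. In both cases the other vectors keep their levels, and the retained vectors stay mutually $N(\gamma)$-orthogonal. Moreover $\|v\|\lesssim h$, and the inner step has $\|\hat s\|\lesssim1$ and $\|s\|\lesssim h/\rho$.*

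*Proof* We take $v$ in the span of the vectors involved. By (5.2), $N(\gamma)u''$ is then unchanged for every other retained vector $u''$. This preserves the other levels and the orthogonality.

For the first assertion take $\bar\gamma=\rho^{-2}$ and $v=au$, where $a\asymp h$. Then $z_v=u/a$, $\|w^\circ\|\lesssim1/h$ and $N^+(\gamma)u=-2\bar\gamma aw^\circ$. Thus $u^TN^+(\gamma)u=\rho^{-2}$, and all the claims follow.

For the second, take $\bar\gamma=\rho^{-4}$ if $i$ is even and $\bar\gamma=\rho^{-2}$ if $i$ is odd. The definitions give, for $0\le\gamma\le\rho^{-2}$,

$$\pi_{i+1}(\bar\gamma)\asymp\rho^2\pi_i(\bar\gamma)\gtrsim\rho^2\bar\gamma,\qquad\pi_{i+1}(\gamma)+\rho^2\pi_i(\gamma)+\rho^2\bar\gamma\asymp\pi_{i+2}(\gamma).\tag{5.3}$$

Let $P(\gamma)=u^TN(\gamma)u$ and $P'(\gamma)=u'^TN(\gamma)u'$. Choose

$$v=a(u+\chi u'),\qquad\chi^2=\frac{P(\bar\gamma)}{P'(\bar\gamma)}\asymp\rho^2,\qquad a^2=\frac G{2P(\bar\gamma)}\lesssim\frac{h^2}{\rho^2}.$$

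Then $z_v^Tu=1/(2a)$, $\|z_v\|+\|w^\circ\|\lesssim1/a$ and $E^\circ\asymp\bar\gamma\rho^2a^2$. This gives the bounds on $v$ and on the inner step.

Since $(I-vz_v^T)u=\frac12(u-\chi u')$, formula (5.2) yields

$$u^TN^+(\gamma)u=\tfrac14\big(P(\gamma)+\chi^2P'(\gamma)+\bar\gamma(1+\chi^2)\big)\asymp\pi_{i+2}(\gamma).$$

The vector $x=\frac12N(\gamma)(u-\chi u')$ satisfies $\|x\|\lesssim\pi_{i+2}(\gamma)$ and $v^Tx=\frac a2(P(\gamma)-\chi^2P'(\gamma))$. Therefore

$$\|N^+(\gamma)u\|\lesssim\|x\|+|v^Tx|/a+E^\circ/a^2\lesssim\pi_{i+2}(\gamma).\qquad\square$$

It remains to convert the amplified directions into a new pair of high curvature.

**Lemma 8** *Suppose that at some stage there are retained vectors of levels $2\ell+1$ and $2\ell$. If $C_0$ is a large enough constant, three more steps lead to a $c'$-ready iteration. The first has parameter $\rho^{-2}$ and new gradient $b+v$, with $v\in U$ and $\|v\|\lesssim h$. The other two satisfy (C1), have $Z\lesssim c^4$, and have $X=0$ with each other.*

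*Proof* Let $\bar\gamma=\rho^{-2}$, $\gamma^*=c'^4$, $a=h\rho^{-\ell}$ and $t=a/c'=\rho^{5-\ell}$. The choice of $\ell$ gives $a\le t\le c^{4/\lambda}\le c^4$.

Let $v_1,v_2$ be multiples of the two given vectors, in the stated order, with $v_i^TN(\bar\gamma)v_i=G/2$. Then $\|v_i\|\asymp a$. Put $v=v_1+v_2$. The levels show that $\|z_v\|\lesssim1/a$, and that the numbers $r_i=v_i^TN(\gamma^*)v_i/G$ satisfy

$$r_1\asymp1,\qquad r_2\asymp\rho^{-2},\qquad\|N(\gamma^*)v_i\|\lesssim r_iG/a .$$

Also $G^*:=b^TN(\gamma^*)b\lesssim\eta^2\lesssim\rho^{-8}G$.

Define $v'=\tau_1v_1+\tau_2v_2$ by

$$\tau_1+\tau_2=-2,\qquad\tau_1r_1+\tau_2r_2=G^*/G .$$

Then $\tau_1=O(\rho^{-2})$ and $\tau_2=-2+O(\rho^{-2})$. Take the new gradients

$$g^{(1)}=b+v,\qquad g^{(2)}=(1+t)(b+v'),\qquad g^{(3)}=(1+t)(b-v),$$

with parameters $\bar\gamma,\gamma^*,\bar\gamma$. By construction,

$$\begin{gathered}
g^{(1)T}N(\bar\gamma)g^{(2)}=g^{(1)T}N(\bar\gamma)g^{(3)}=g^{(2)T}N(\gamma^*)g^{(3)}=0,\\
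g^{(2)T}N(\bar\gamma)g^{(3)}=g^{(3)T}N(\bar\gamma)g^{(3)}=2(1+t)^2G .
\end{gathered}$$

Lemma 4 now gives the directions $w^{(i)}=w-z_1-\dots-z_i$, where

$$z_1=\frac{z+z_v}2,\qquad z_2=\frac{N(\gamma^*)g^{(2)}-2(1+t)G^*z_1}{g^{(2)T}N(\gamma^*)g^{(2)}},\qquad z_3=\frac{z-z_v}{2(1+t)}-z_2 .$$

We have $g^{(2)},g^{(3)}\perp w^{(1)}$ and $g^{(3)}\perp w^{(2)}$. So the steps are admissible, and the last two have $X=0$.

The denominator of $z_2$ is at least $\tau_2^2r_2G\asymp\rho^{-2}G$, and its numerator is $O(\rho^{-2}G/a)$. Hence $\|w^{(1)}\|+\|w^{(2)}\|\lesssim1/a$. In $w^{(3)}$ the large terms cancel:

$$w^{(3)}=w-\frac{(2+t)z+tz_v}{2(1+t)},\qquad\|w^{(3)}\|\lesssim\frac1h+\frac ta\lesssim\frac1{c'} .$$

The middle step has $y=t\varphi'$, where $\varphi'=b+v'+(v'-v)/t$. With $\eta'=\|\varphi'\|c'^2$ and $p'=s/t=t\eta'^2w^{(1)}$, we get

$$\|g^{(3)}-\varphi'\|\lesssim t+a/t\lesssim c',\qquad\|p'\|\lesssim\eta'^2/c' .$$

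These constants do not depend on $C_0$, so (4.2) holds for $c'$ if $C_0$ is large enough.

The middle step has $Z\lesssim t$, $\|\hat s\|=\|p'\|/\eta'\lesssim1$ and $\|y\|^{2\lambda}\lesssim t^{2\lambda}\le c^8=\gamma^*$. The last step has $\|y\|\lesssim a$, $W\lesssim1/a$ and parameter $\rho^{-2}$. This proves the remaining claims. □

**Theorem 3** *Let $0<\nu<1$, $m\ge\exp(200/(1-\nu)^2)$ and $n\ge4m+2$. There are a function on $\mathbb R^n$ satisfying Assumptions I and II and a starting point from which Algorithm 1 with exact line searches converges to a nonstationary point. All steps satisfy (1.2).*

*Proof* By Theorem 2 we may assume $\nu\ge\frac13$. Take $\ell=5+\lceil32/\lambda^2\rceil$. Since $\lambda\ge(1-\nu)/2$, the hypothesis gives $m\ge9\cdot4^\ell$.

By Lemma 7 and induction, a vector of level $i$ can be made from at most $2^i$ working vectors in at most $2^i-1$ double moves. Make vectors of levels $2\ell+1$ and $2\ell$, and finish with Lemma 8. Insert a plain move before each double move and before the steps of Lemma 8. The cycle uses at most $3\cdot4^\ell$ working vectors and at most $9\cdot4^\ell-2\le m-2$ steps, as required.

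The leading step is plain. It has $\gamma_k=1$ and $1/W_k\le\|y_k\|\lesssim c$, so it satisfies (C1) and (C2).

Call the last two steps *closing*. Call every step that is not leading, inner or closing a *base step*. A base step starts at a stage $j\ge2$, and (5.1) gives

$$hw=-\sum_{l<j}e_l+O(1/\rho),\qquad w\perp U,\qquad y=h(e_j-e_{j-1})+O(\eta)+y_U,\tag{5.4}$$

where $y_U\in U$ and $\|y_U\|\lesssim h$. Its parameter lies in $[\rho^{-4},1]$. Thus $\|\hat s\|\lesssim1$, $Z\lesssim h$ and $E\gtrsim\rho^{-4}h^2$. If the step is plain, then $E\asymp h^2$.

We verify the conditions of Lemma 5 with $c^\theta=1/\rho$.

*(C1) and (C2).* These follow from Lemmas 7 and 8, from $h^{2\lambda}\le c^{2\lambda}=\rho^{-16}$, and from $h\le c\rho^{-3}$.

*(C3).* There are three situations.

- *Two base steps.* By (5.4), the direction of either one has product $O(1/\rho)$ with the vector $y$ of the other. So $X_{ij}\lesssim(E_i+E_j)/\rho$.
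- *An inner step and any other non-leading step.* The inner step has $y\in U$, which is orthogonal to all base steps. Inner and closing steps have length $O(h/\rho)$. Hence $X_{ij}\lesssim h^2/\rho$, which suffices if $[i,j]$ contains a plain step. The only other possibility is the two steps of one double move, and then $X_{ij}=0$.
- *A closing step and a base or closing step.* In the first case $X_{ij}\lesssim hc^4\le\rho^{-5}h^2$. In the second, $X_{ij}=0$.

*(C4).* A base or inner step has $c'Z_i\lesssim c'h=\rho^{-5}h^2$, and there is a base step at or after it. A closing step has $c'Z_i\lesssim c'^3$.

Lemma 5 now gives the result. □

Theorems 1–3 prove the statements about $\nu_m$ in Section 1, including (1.3). The same arguments determine the order of the exponent in the Lipschitz case.

**Corollary 1** *Let $m\ge2$, and let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Every matrix used by Algorithm 1 satisfies*

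$$\operatorname{cond}H_k\le(m+2L/\mu)^{500\log m}.$$

*Conversely, suppose that $\ell=\lfloor\log_4(m/9)\rfloor\ge37$. There are such functions on $\mathbb R^{4m+2}$, with $L/\mu$ arbitrarily large, for which a run with exact line searches has $\operatorname{cond}H_k\ge c_m(L/\mu)^{\ell/16}$ for some $k$. Here $c_m>0$ depends only on $m$.*

*Proof* Scaling $f$ changes neither the search lines nor the condition numbers, so take $\mu=1$. Then $\|\hat y_j\|^2\le L$. By the first two bounds in (3.1), Lemma 2 applies with $K=m+2L$.

For the converse take $\lambda=1$, so that $c=\rho^{-8}$. Stop the formal run in its first cycle, when the gradient $g^{(1)}$ of Lemma 8 is reached. The first part of (4.1) holds by (4.4). Each of the boundedly many steps has $\|s_i\|^2\lesssim E_i$ and $c^4\|y_i\|^2\le E_i$.

The proof of Lemma 3, with $\nu=1$, therefore works with $\mu\asymp1$ and $M\asymp c^{-4}$. So we can take $L/\mu\asymp\rho^{32}$. Since $v^Tw^{(1)}=-\frac12$, we have $\|w^{(1)}\|\gtrsim1/a\ge\rho^\ell$. Now (2.1) gives $\operatorname{cond}H_k\gtrsim\rho^{2\ell}$. □

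## 6 Conclusion

On strongly convex functions, the three-term method obtained with $m=1$ needs only a continuous gradient. A second stored pair creates a Hölder threshold of $1/3$, and the threshold tends to one as the memory grows. The Lipschitz condition in the L-BFGS convergence theorem can therefore be relaxed for each fixed memory, but no single exponent below one serves all memories.

Several questions remain. The endpoint $\nu=1/3$ for $m=2$ is undecided, and for $m\ge3$ we have only bounds on $\nu_m$. The two sides of (1.3) differ in the power of $\log m$. The memories in Theorem 3 are far larger than those used in practice, where Theorem 2 and the bound $(m-1)/(m+1)$ are the relevant statements. Finally, the counterexamples are worst-case constructions, and we do not know whether failure can occur from an open set of starting points.
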